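# Conservativeness of the log-rank test after two-factor minimization with many equal centers: an explicit criterion on the bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

The log-rank and robust score tests are valid or conservative after Pocock and Simon minimization if the asymptotic covariance matrix of the normalized within-stratum imbalances has no eigenvalue above 1. Johnson, Gekhtman and Kuznetsova supported this condition by simulations for bias $p\ge0.8$. We prove it for an infinite family of designs.

Consider minimization with $1/2<p<1$ on two independent factors. The first is the center, with $n$ equally prevalent levels, and the second is a prognostic factor with any fixed distribution. We show that, as $n\to\infty$, the asymptotic covariance matrix equals $\{1-\kappa(p)/n\}\Pi+o(1/n)$. Here $\Pi$ is the projection onto the interactions, and $\kappa(p)$ is an explicit series that does not depend on the prevalences. The series is positive at $p=0.8$, $0.85$, $0.9$ and $0.95$, so at these biases the condition holds for all sufficiently large $n$. It is negative at $p=2/3$, where the condition fails for large $n$.

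For equal strata prevalence, we also obtain the first correction to the variance in two-factor designs as the number of strata grows. For any fixed number of factors with comparable numbers of levels, the conjectured correlation matrix is shown to hold up to an operator-norm error inversely proportional to the number of levels.

**Keywords:** minimization, Pocock and Simon covariate-adaptive randomization, multicenter trial, Type I error, log-rank test

## 1. Introduction

Treatment groups in a clinical trial should be comparable in the factors that affect the outcome. When one of these factors has many levels, as the study center often does, the strata are too numerous for stratified randomization. Minimization [1, 2] balances the margins instead. In the version of Pocock and Simon, each subject receives, with a probability $p$ called the bias, the treatment that leaves the smaller marginal imbalance.

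Ye and Shao [3] proved that the log-rank test and the robust score test [4] are valid or conservative after stratified randomization. Johnson, Gekhtman and Kuznetsova [5] reduced the same question for minimization to their Condition 4. It requires that the asymptotic covariance matrix $Cov$ of the normalized within-stratum imbalances have maximum eigenvalue $\Lambda_{max}\le1$.

Their simulations suggested that, for $p\ge0.8$, $\Lambda_{max}$ tends to 1 from below as the number of strata grows, whereas it can exceed 1 for smaller $p$. They asked for:

- a derivation of the variance and of its dependence on $p$;
- a proof of their formula for the correlation matrix with more than two factors;
- the covariance matrix under unequal prevalence.

Hu and Zhang [6] and Zhao et al. [7] established that $Cov$ exists. Zhao et al. also gave a consistent Monte Carlo estimator, observed $\Lambda_{max}>1$ in simulations with $0.6\le p\le0.75$, and described sufficient conditions for $\Lambda_{max}\le1$ as an open question. Kuznetsova et al. [8] proposed an explicit form for independent factors, derived from an urn model and compared with simulations. Other recent work avoids variance inflation by changing the allocation procedure [9, 10]. To our knowledge, Condition 4 has not been proved for the original procedure in any design with more than one factor.

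The difficulty is that $\Lambda_{max}$ is very close to 1, so a first-order approximation cannot decide the question. In this paper we compute the next term for two factors when one of them has many equally prevalent levels. Its sign decides Condition 4 in multicenter trials with sufficiently many centers of equal size, for any fixed distribution of an independent second factor. We evaluate the sign at five commonly used biases. Throughout, the number of subjects tends to infinity first, as in Condition 4, and the number of levels grows afterwards.

The starting point is the description in [5] of the eigenvectors of $Cov$. The relevant ones change sign when two equally prevalent levels are exchanged. The procedure therefore forgets such a contrast exactly as soon as the imbalances of those two levels coincide.

We combine this observation with the martingale method of [6], a mean-field limit [11], the $L^1$ argument for monotone conservative systems [12], and perturbed test functions [13]. Two-factor minimization is also a noisy bipartite version of the greedy edge orientation process of [14].

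Section 2 gives the notations and an exact variance formula. Section 3 describes the covariance matrix, and Section 4 applies the results to the tests. A discussion follows. The proofs are in the appendices.

## 2. Notations and methods

### 2.1. Notations

There are $M\ge2$ independent factors, and factor $j$ has $n_j\ge2$ levels. The strata $Z_1,Z_2,\dots$ of successive subjects are independent, with $P(Z_i=z)=w_z>0$. The two treatments are coded as $T_i=\pm1$.

Let $D(j;h)$ be the current sum of the assignments at level $h$ of factor $j$, and let $S$ be the vector of all these marginal imbalances. The overall imbalance is $\sum_{j,h}D(j;h)^2$. Fix $1/2<p<1$ and put $\theta=2p-1$. A subject in stratum $z=(z_1,\dots,z_M)$ is then allocated according to

$$E(T\mid S,z)=-\theta\,\operatorname{sgn}\sum_jD(j;z_j),\qquad \operatorname{sgn}0=0. \tag{1}$$

Let $D_N(z)$ be the imbalance within stratum $z$ after $N$ allocations. We use two published results.

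- The chain $S$ is irreducible and positive recurrent, and all its moments are bounded in $N$ [6, Proposition 3.1 and Theorem 3.1]. Its stationary law therefore has all moments.
- The vector $(D_N(z)/\sqrt{Nw_z})_z$ is asymptotically normal with mean zero, and its covariance matrix converges to the covariance matrix $Cov$ of the limit [7, Proposition 2.1].

For a function $g$ on the strata, put $G_z=\sqrt{w_z}\,g(z)$ and

$$\sigma^2(g)=\lim_{N\to\infty}\frac1N E\Big\{\sum_{i\le N}T_ig(Z_i)\Big\}^2=G'\,Cov\,G .$$

If $g$ is additive in the factors, then $\sigma^2(g)=0$. Denote by $\Pi$ the orthogonal projection onto the complement of the vectors $G$ that correspond to additive $g$. Matrix norms are operator norms.

We consider three settings.

*Setting I.* All strata have equal prevalence, and $n\le n_j\le Ln$ for all $j$, with $M$ and $L$ fixed.

*Setting II.* There are two factors, all strata have equal prevalence, and $n_1=n\ge n_2=m$.

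*Setting III.* There are two factors. The first, the center, has $n$ equally prevalent levels. The second has a fixed number $m$ of levels with fixed prevalences $v_1,\dots,v_m>0$.

The positive constants $c$ and $C$ may depend on $p$, on the fixed parameters $M$, $L$ and $v$, and on the order of a moment. They do not depend on $n$, nor on $m$ in Setting II.

### 2.2. Methods

It is convenient to let subjects arrive as a Poisson process of rate 1. Write $S_t$ for the state at time $t$ and $\mathcal L$ for its generator. Let $P$ be the law of the stationary process. Under $P_z$, the state $S_{0-}$ is stationary, and a subject of stratum $z$ arrives at time 0 and receives the assignment $T_0$.

*Lemma 1.* In Settings I–III, let $S$ be stationary and let $z$ be an independent random stratum. Then $E|D(j;z_j)|^l\le C$ for every $j$ and every $l\ge1$.

Let factor $j$ have equally prevalent levels, with $j=1$ in Setting III. Denote by $\tau$ the first time $t\ge0$ at which $D(j;1)=D(j;2)$.

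*Lemma 2.* Under $P$ and under every $P_z$, the probability that $\tau>n_jt$ is at most $C(1+t)^{-l}$, for every $l\ge1$.

*Lemma 3.* Suppose that $g$ changes sign when levels 1 and 2 of factor $j$ are exchanged. Let $\beta(S)=E\{Tg(Z)\mid S\}$. Then

$$\sigma^2(g)=Eg(Z)^2+2\sum_zw_zg(z)\,E_z\Big[T_0\int_0^\tau\beta(S_t)\,dt\Big]. \tag{2}$$

The proofs are provided in Appendix 1. Formula (2) involves the process only until two given levels meet, so no bound on the mixing time of the whole chain is needed.

## 3. Covariance matrix of the normalized within-stratum imbalances

Under equal prevalence, the interactions among a set $A$ of factors are eigenvectors of $Cov$ with a common eigenvalue $\Lambda_A$ [5, Lemma 2]. This eigenvalue is zero if $\#A\le1$. The correlation matrix conjectured in formula (35) of [5] is $\Pi$ divided by its common diagonal entry [5, Lemma 1].

*Theorem 1.* In Setting I,

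$$|\Lambda_A-1|\le Cn^{1-\#A}\qquad\text{whenever }\#A\ge2.$$

Consequently $\|Cov-\Pi\|\le C/n$, and the asymptotic correlation matrix differs from the conjectured one by at most $C/n$ in norm.

Theorem 1 explains why, with many levels, the correlation matrix hardly depends on $p$. To decide Condition 4 we need the next term, which we obtain for two factors.

Put $x_a=D(1;a)$ and $y_b=-D(2;b)$. A subject in stratum $(a,b)$ changes $(x_a,y_b)$ to $(x_a+T,y_b-T)$, where $T$ has mean $-\theta\operatorname{sgn}(x_a-y_b)$. Define

$$\nu=\frac1n\sum_a\delta_{x_a},\qquad \mu=\sum_bv_b\delta_{y_b},$$

with $v_b=1/m$ in Setting II.

For a law $\nu$ on the integers, let $f_\nu(k)=\sum_i\nu(i)\operatorname{sgn}(k-i)$, and define the transition probabilities

$$P_\nu(k,k\pm1)=\{1\mp\theta f_\nu(k)\}/2 .$$

Each $y_b$ jumps according to $P_\nu$, and each $x_a$ jumps according to $P_\mu$.

We now construct a law $\pi$ that is stationary for $P_\pi$. Set

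$$t_0=\frac{\sqrt{1+\theta^2}-1}{\theta},\qquad t_k=\frac{\sqrt{1+2\theta t_{k-1}+\theta^2(2-t_{k-1}^2)}-1}{\theta}\quad(k\ge1), \tag{3}$$

and $t_{-k-1}=-t_k$ for $k\ge0$. For every integer $k$,

$$t_k-t_{k-1}=\theta(2-t_k^2-t_{k-1}^2)/2.$$

Induction gives $t_{k-1}<t_k<1$, and the recurrence then forces $t_k\to1$. Put

$$F_k=\frac{1+t_k}2,\quad \pi(k)=F_k-F_{k-1},\quad f(k)=f_\pi(k)=F_k+F_{k-1}-1,\quad c_k=\theta F_k(1-F_k).$$

We have $\pi(k)=c_{k-1}+c_k$ and $\theta\pi(k)f(k)=c_{k-1}-c_k$. Therefore

$$\pi(k)P_\pi(k,k+1)=c_k=\pi(k+1)P_\pi(k+1,k). \tag{4}$$

Thus $\pi$ is symmetric, positive, and reversible for $P_\pi$, and its tails are geometric.

*Lemma 4.* Let $n\to\infty$ in Setting III, or let $n,m\to\infty$ in Setting II. In the stationary state, $\|\nu-\pi\|_1\to0$ in probability, and in the second case also $\|\mu-\pi\|_1\to0$ in probability. Any fixed finite collection of the $x_a$ and $y_b$ converges in distribution to independent variables with law $\pi$.

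Let $X$ and $Y$ be independent with law $\pi$, and let $T=\pm1$ have conditional mean $-\theta\operatorname{sgn}(X-Y)$. Let $X_t$ and $Y_t$ start at $X+T$ and $Y-T$, and then jump independently at rate 1 according to $P_\pi$. The kernel

$$K(x,y)=\operatorname{sgn}(x-y)-f(x)+f(y)$$

has $\pi$-mean zero in each argument. For $0\le r\le1$ define

$$\kappa(p,r)=2\theta\int_0^\infty E\{T\,K(X_{rt},Y_t)\}\,dt,\qquad \kappa(p)=\kappa(p,0). \tag{5}$$

*Theorem 2.* The integral (5) converges and is continuous in $r$. In Setting II, $Cov=\Lambda_{max}\Pi$, where

$$\Lambda_{max}=1-\frac{\kappa(p,m/n)}n+o\Big(\frac1n\Big)$$

as $n\to\infty$, uniformly over $2\le m\le n$. The variance of a normalized within-stratum imbalance is $(1-1/n)(1-1/m)\Lambda_{max}$.

The next theorem covers unequal prevalence. The correction has the same coefficient in every interaction direction, whatever the prevalences are.

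*Theorem 3.* In Setting III, as $n\to\infty$,

$$\Big\|Cov-\Big(1-\frac{\kappa(p)}n\Big)\Pi\Big\|=o\Big(\frac1n\Big).$$

The coefficient can be computed directly from (3). For $x>k$ put

$$H(x,k)=\pi(x-1)\{(1-p)F_{k+1}+\theta\,\varepsilon(x,k)\}-p\,\pi(x+1)F_{k-1}-\theta\,\pi(x)f(x)F_k ,$$

where $\varepsilon(k+1,k)=\pi(k)/2+\pi(k+1)$, $\varepsilon(k+2,k)=\pi(k+1)/2$, and $\varepsilon(x,k)=0$ otherwise. Let

$$B_k=\frac1{1-F_k}\sum_{x>k}\{1-f(x)\}H(x,k),\qquad \kappa_k=B_k+B_{-k-1}-c_k .$$

*Lemma 5.* We have

$$\kappa(p)=4\sum_{k\ge0}\kappa_k,\qquad |\kappa_k|\le2(1-F_k). \tag{6}$$

The ratio $(1-F_{k+1})/(1-F_k)$ equals $(1-\theta F_k)/(1+\theta F_{k+1})$ and decreases in $k$. The remainder of (6) is therefore bounded by a geometric series.

Lemma 4 is proved in Appendix 1. The theorems and Lemma 5 are proved in Appendix 2.

## 4. Conservativeness of the tests

Table 1 evaluates the series (6), with no simulation involved. By Lemma 5, the terms with $k>12$ change $\kappa(p)$ by less than $0.002$ in every row.

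**Table 1.** Terms of the series (6), rounded to three decimals, and the coefficient $\kappa(p)$.

| $p$ | $\kappa_0$ | $\kappa_1$ | $\kappa_2$ | $\kappa_3$ | $\sum_{k=4}^{12}\kappa_k$ | $\kappa(p)$ |
|---|---|---|---|---|---|---|
| 2/3 | −0.006 | −0.007 | −0.007 | −0.005 | −0.008 | −0.13 |
| 0.80 | 0.019 | 0.007 | −0.001 | −0.001 | −0.001 | 0.09 |
| 0.85 | 0.029 | 0.012 | 0.000 | −0.001 | 0.000 | 0.16 |
| 0.90 | 0.038 | 0.016 | 0.001 | 0.000 | 0.000 | 0.22 |
| 0.95 | 0.046 | 0.019 | 0.001 | 0.000 | 0.000 | 0.26 |

*Corollary 1.* Suppose $\kappa(p)\ne0$. There are constants $n_0(p,v)$ and $L_0(p)$ such that $1-\Lambda_{max}$ has the sign of $\kappa(p)$ in Setting III whenever $n\ge n_0$, and in Setting II whenever $n\ge L_0m$. In these designs Condition 4 holds for $p=0.8$, $0.85$, $0.9$ and $0.95$, and it fails for $p=2/3$.

Corollary 1 follows from Theorems 2 and 3, the continuity of $\kappa(p,r)$ at $r=0$, and Table 1.

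We now assume the null hypothesis of no treatment effect and Assumptions 1–3 of [3, 5]:

1. The assignments are independent of the potential outcomes and other covariates, given the strata.
2. Failure and censoring times are independent, given all covariates.
3. The ratio of the conditional censoring survival functions in the two arms depends only on time.

For the score test we also assume that the limiting information matrix of the working Cox model is positive definite.

The two-sided log-rank and robust score tests at nominal level $\alpha$ then have limiting rejection probability

$$2\Phi\Big\{-z_{\alpha/2}\Big(\frac{\psi+\phi}{\psi+G'\,Cov\,G}\Big)^{1/2}\Big\}; \tag{7}$$

see [5, Corollaries 1 and 2] and [7, equation (9)]. Here $\psi$ is the within-stratum variance of the score residual. The entry $G_z$ is $\sqrt{w_z}$ times the mean residual in stratum $z$, and $\phi=G'G$. Since $G'\,Cov\,G\le\Lambda_{max}\phi$, we obtain the following.

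*Corollary 2.* Under these assumptions, consider a design covered by Corollary 1 with $\kappa(p)>0$. Both tests are valid if $\phi=0$ and strictly conservative if $\phi>0$, however the working model is misspecified.

In Setting I, Theorem 1 and (7) bound the limiting Type I error by $\alpha+C/n$ for every $1/2<p<1$.

The robust tests of [5] require the matrix $Cov$. In Setting III, replacing it by $\{1-\kappa(p)/n\}\Pi$ changes $G'\,Cov\,G$ by only $o(1/n)\phi$, and this replacement needs no Monte Carlo step.

For fixed $m$, the expansion in Theorem 2 can equally be written with $n+m$ in the denominator. For $p=0.9$ this gives $\Lambda_{max}\approx1-0.22/(n+m)$. The formula is within $0.016$ of all 28 simulated values in Table A2 of [5]. For example, it gives $0.945$ and $0.986$ for the $2\times2$ and $8\times8$ designs, against the simulated $0.940$ and $0.987$. This agreement in small designs is an observation, not a consequence of the theorems.

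## Discussion

We have proved that the original Pocock and Simon procedure satisfies Condition 4 at the biases $0.8$, $0.85$, $0.9$ and $0.95$ in two-factor trials with sufficiently many equal centers. The dependence on the bias reported in [5] is real: it is the change of sign of the coefficient (6).

The second factor in Theorem 3 has an arbitrary fixed distribution. It may therefore be the joint stratum of several dependent prognostic variables, entered into the algorithm as one factor. Centers whose sizes are integer multiples of a common unit can be split at random into equal units, and the theorem then applies to minimization on those units. In both cases the second factor must be independent of the center.

We have not proved the conjecture of [5] in full.

- The constants $n_0$ and $L_0$ are not explicit.
- The criterion holds for every $p$ with $\kappa(p)\ne0$, but we have evaluated its sign only at the five biases in Table 1. The table suggests a single change of sign, which we have not proved.
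- We have not determined the sign of $\kappa(p,r)$ for $r$ away from zero.
- We have not computed the correction for more than two factors or for centers of arbitrary sizes.

## Appendix 1

**Proof of Lemma 1.** Write $E_S$ for expectation over a random stratum $z$ with the state held fixed. Put

$$X_j=D(j;z_j),\quad s=\sum_jX_j,\quad m_r=\sum_jE_S|X_j|^r,\quad R=1+4m_1 .$$

Given $S$, the $X_j$ are independent. Under equal prevalence their means have the same sign, because each is the total imbalance divided by $n_j$. Hence $|E_S(s-X_j)|\le|E_Ss|$. Jensen's inequality also gives $E_S|X_j+E_S(s-X_j)|^r\le E_S|s|^r$ for $r\ge1$. Together these yield

$$m_r\le C\,E_S|s|^r. \tag{A1}$$

This also holds in Setting III, where the weights $v_b$ and the uniform weights differ by bounded factors. By Markov's inequality,

$$\operatorname{sgn}(\xi)\,E_S\operatorname{sgn}(\xi+s-X_j)\ge\tfrac12\qquad\text{if }|\xi|\ge R. \tag{A2}$$

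Let $l\ge2$ be an integer, and let $U=\sum_{j,h}D(j;h)^{2l}$. By (1),

$$\mathcal LU\le-2l\theta\,E_S\sum_jX_j^{2l-1}\operatorname{sgn}s+C(1+m_{2l-2}).$$

If $M=2$, the sum equals $|X_1^{2l-1}+X_2^{2l-1}|$, which is at least $c|s|^{2l-1}$. By (A1),

$$\mathcal LU\le-c\,m_{2l-1}+C(1+m_{2l-2}). \tag{A3}$$

In Setting I, (A2) gives (A3) with an extra term $Cm_1^{2l-1}$ on the right. To remove it, let $W=\sum_{j,h}D(j;h)^2$. The jumps of $W$ are $2Ts+M$, and $m_2\le W/n\le Lm_2$. The binomial theorem and Hölder's inequality give

$$\mathcal L\{n(W/n)^l\}\le-2l\theta\,(W/n)^{l-1}E_S|s|+C(1+m_{2l-2}).$$

By (A1) and $m_1^2\le Mm_2$, the first term is at most $-c\,m_1^{2l-1}$. So (A3) holds after a large constant multiple of $n(W/n)^l$ is added to $U$.

The stationary mean of the left side of (A3) is zero. Since $m_{2l-2}\le\epsilon m_{2l-1}+C_\epsilon$ for every $\epsilon>0$, we get $Em_{2l-1}\le C$. ∎

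Call a function of the state *symmetric* if it is unchanged by permuting the levels of each factor, or of the first factor only in Setting III. The functions $R$ and $\|\nu-\pi\|_1$ are symmetric.

Under the mixture $\sum_zw_zP_z$ the process $(S_t)_{t\ge0}$ is stationary. In Settings I and II the laws $P_z$ differ only by relabeling. In Setting III the same is true of the strata with a given $b$, whose total weight is $v_b$. Hence every nonnegative symmetric function $h$ satisfies

$$E_z\,h(S_t)\le C\,Eh(S)\qquad\text{for all }t\ge0. \tag{A4}$$

**Proof of Lemma 2.** Let $\xi$ be $D(j;1)$ or $D(j;2)$. It jumps by $\pm1$ at rate $1/n_j$, with mean jump $-\theta E_S\operatorname{sgn}(\xi+s-X_j)$. By (A2),

$$n_j\,\mathcal L\xi^{2l}\le-c|\xi|^{2l-1}+CR^{2l-1}.$$

The moments of $\xi$ at time 0 are bounded by Lemma 1. The moments of $R$ are bounded at all times by Lemma 1 and (A4). Integrating, we obtain under $P$ or $P_z$

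$$\frac1{n_jt}\int_0^{n_jt}E|\xi_u|^{2l-1}du\le C\qquad(t\ge1). \tag{A5}$$

The difference $\delta=D(j;1)-D(j;2)$ jumps by $\pm1$ at rate $2/n_j$. The mean jump of a level is nonincreasing in its imbalance. So, before $\tau$, each jump of $\delta$ moves away from zero with conditional probability at most $1/2$.

Compare $|\delta|$ with a simple random walk. From any state with $|\delta|\le r$, where $r\ge1$, zero is reached within time $Cn_jr^2$ with probability at least $1/2$.

By (A5), the probability that $|\delta|>r$ during more than half of $[0,n_jt]$ is at most $Cr^{-(2l-1)}$. Otherwise, $\tau>n_jt$ requires at least $t/(2Cr^2)-1$ successive failed attempts to reach zero. The probability that $\tau>n_jt$ is therefore at most

$$Cr^{-(2l-1)}+Ce^{-ct/r^2}.$$

Take $r=t^{1/3}$ and note that $l$ is arbitrary. ∎

**Proof of Lemma 3.** Let $h(S)$ be the expectation of $\int_0^\tau\beta(S_t)\,dt$ for the process started at $S$. By Lemma 2, $h$ is square integrable under the stationary law.

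Where $D(j;1)\ne D(j;2)$, the Markov property gives $\mathcal Lh=-\beta$. The functions $h$, $\mathcal Lh$ and $\beta$ all change sign when the two levels are exchanged. They therefore vanish where $D(j;1)=D(j;2)$, so $\mathcal Lh=-\beta$ holds everywhere.

Let $S$ and $S'$ be the states before and after an allocation. The variables $Tg(Z)+h(S')-h(S)$ are martingale differences. Their stationary variance is

$$E\{Tg(Z)+h(S')\}^2-Eh(S)^2=Eg(Z)^2+2E\{Tg(Z)h(S')\},$$

which is the right side of (2).

For a fixed design, the law of the chain started at zero is at all times bounded by a constant multiple of the stationary law. The telescoping terms in $h$ are thus bounded in $L^2$, and the ergodic theorem gives (2). ∎

**Proof of Lemma 4.** By Lemma 1, we may pass to a subsequence along which $m/n\to r$ and the laws $\nu$, $\mu$ and the selected coordinates converge jointly in distribution. The means of $\nu$ and $\mu$ converge with them. We keep the same symbols for the limits. Since $\sum_ax_a+\sum_by_b=0$,

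$$\operatorname{mean}(\nu)+r\operatorname{mean}(\mu)=0. \tag{A6}$$

Suppose first that $m$ is fixed, so that $r=0$. Apply $E\mathcal L(h_1h_2)=0$ with the following choices. The function $h_1$ depends on $\nu$ and the selected $x_a$, and is bounded and Lipschitz in $\nu$. The function $h_2$ is a finitely supported function of $y=(y_1,\dots,y_m)$.

One allocation changes $h_1$ by $O(1/n)$ in mean. In the limit, therefore,

$$E\Big\{h_1\sum_bv_b(P_\nu-I)_b\,h_2\Big\}=0,$$

where the subscript indicates action on the coordinate $y_b$. Thus, given $\nu$ and the selected $x_a$, the law of $y$ is invariant for an irreducible product chain. The $y_b$ are then conditionally independent, each with the stationary law $\rho_\nu$ of $P_\nu$. When $m$ is fixed, we let $\mu$ denote its conditional mean $\rho_\nu$ in the limiting identities below.

Define the flux

$$J_k(\nu,\mu)=\nu(k)P_\mu(k,k+1)-\nu(k+1)P_\mu(k+1,k),$$

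which is affine in $\mu$. Put $e_k=\nu(-\infty,k]-F_k$ and $\eta_k=\mu(-\infty,k]-F_k$.

Before the limit, $e_k$ has jumps of size $1/n$ and drift $-J_k(\nu,\mu)/n$. Stationarity applied to a smooth function $h$ of $e_k$ gives $E\{h'(e_k)J_k(\nu,\mu)\}=0$ in the limit. Letting $h'$ approximate the sign function boundedly, we obtain the first of the identities

$$E\{\operatorname{sgn}(e_k)J_k(\nu,\mu)\}=0,\qquad E\{\operatorname{sgn}(\eta_k)J_k(\mu,\nu)\}=0. \tag{A7}$$

If $m\to\infty$, the second identity follows in the same way. If $m$ is fixed, it holds because $J_k(\rho_\nu,\nu)=0$.

By (4), $J_k(\pi,\pi)=0$. Subtracting this gives the exact expressions

$$\begin{aligned}
J_k(\nu,\mu)={}&(e_k-e_{k-1})P_\mu(k,k+1)-(e_{k+1}-e_k)P_\mu(k+1,k)\\
&-\tfrac\theta2\{\pi(k)(\eta_{k-1}+\eta_k)+\pi(k+1)(\eta_k+\eta_{k+1})\},\\
J_k(\mu,\nu)={}&(\eta_k-\eta_{k-1})P_\pi(k,k+1)-(\eta_{k+1}-\eta_k)P_\pi(k+1,k)\\
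&-\tfrac\theta2\{\mu(k)(e_{k-1}+e_k)+\mu(k+1)(e_k+e_{k+1})\}.
\end{aligned}$$

The coefficients of any one $e_k$ in these expressions sum to zero, because $f_\mu(k+1)-f_\mu(k)=\mu(k)+\mu(k+1)$. The same is true for any one $\eta_k$.

List all the $e_k$ and $\eta_k$ as $(\zeta_i)$, and list the corresponding fluxes as $(J_i)$. The expressions then take the form

$$J_i=\sum_{i'}(a_{ii'}\zeta_i-a_{i'i}\zeta_{i'}),$$

with bounded coefficients $a_{ii'}\ge0$.

The directed graph of positive coefficients is strongly connected. Indeed, it contains the edges from $e_k$ to $e_{k\pm1}$, from $\eta_k$ to $\eta_{k\pm1}$ and to $e_k$, and from $e_k$ to $\eta_k$ whenever $\mu(k)>0$.

Since $E\sum_i|\zeta_i|<\infty$, we may sum (A7) over $k$ to get

$$E\sum_{i,i'}a_{ii'}\big(|\zeta_i|-\zeta_i\operatorname{sgn}\zeta_{i'}\big)=0 .$$

Every term is nonnegative. So, almost surely, either all the $\zeta_i$ vanish or they all have the same strict sign. The second case is impossible, because (A6) says that $\sum_ke_k+r\sum_k\eta_k=0$.

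Hence $\nu=\mu=\pi$. Exchangeability of equally prevalent levels, together with the conditional law of $y$ found above, gives the last assertion. ∎

## Appendix 2

**Proof of Theorem 1.** An eigenvector for $\Lambda_A$ is

$$g(z)=\prod_{j\in A}\{I(z_j=1)-I(z_j=2)\}. \tag{A8}$$

For this function, $Eg^2=E|g|\le(2/n)^{\#A}$ and $|\beta|\le E|g|$. Apply Lemmas 2 and 3 with any $j\in A$ to obtain

$$|\Lambda_A-1|=\Big|\frac{\sigma^2(g)}{Eg^2}-1\Big|\le2E|g|\,\max_zE_z\tau\le Cn^{1-\#A}.$$

This gives $\|Cov-\Pi\|\le C/n$.

The diagonal entries of $\Pi$ are bounded away from zero. So are those of $Cov$: for large $n$ by the bound just proved, and for the finitely many remaining designs by [6, Corollary 3.2]. Dividing each matrix by its diagonal entry gives the statement on correlations. ∎

**Proof of Theorem 2.** With two factors there is a single interaction eigenvalue, so $Cov=\Lambda_{max}\Pi$. The diagonal entry of $\Pi$ is $(1-1/n)(1-1/m)$.

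Take $g$ from (A8). Then $Eg^2=4/(nm)$ and $\beta=-\theta Q/(nm)$, where

$$Q=K(x_1,y_1)-K(x_1,y_2)-K(x_2,y_1)+K(x_2,y_2).$$

Let $\tau$ be the meeting time of $y_1$ and $y_2$. By the strong Markov property and the exchange symmetry, $E_{(1,1)}\{T_0Q(S_t)I(\tau\le t)\}=0$. The four strata contribute equally to (2). After rescaling time by $m$,

$$n(1-\Lambda_{max})=2\theta\int_0^\infty E_{(1,1)}\{T_0Q(S_{mt})\}\,dt. \tag{A9}$$

By Lemma 2, the integrand is at most $4P_{(1,1)}(\tau>mt)\le C(1+t)^{-2}$ in absolute value.

Consider a sequence with $n\to\infty$ and $m/n\to r$, in which $m$ is either fixed or tends to infinity. On the new time scale, $y_1$ and $y_2$ jump at rate 1 according to $P_\nu$. The variables $x_1$ and $x_2$ jump at rate $m/n$ according to $P_\mu$. Simultaneous jumps among these four have rate $4/n$.

The jump rates thus differ from those of four independent $P_\pi$-chains, with rates $r,r,1,1$, by at most

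$$C\{\|\nu-\pi\|_1+(m/n)\|\mu-\pi\|_1+|m/n-r|+1/n\}.$$

By Lemma 4 and (A4), the mean of this bound tends to zero uniformly in time.

Lemma 4 also shows that the initial values of $(x_1,x_2,y_1,y_2)$ converge, jointly with $T_0$, to $(X+T,X',Y-T,Y')$. Here $X'$ and $Y'$ are further independent variables with law $\pi$. On any bounded time interval, the process can therefore be coupled with the four independent chains with probability tending to one.

In the limit, the three terms of $Q$ that contain $x_2$ or $y_2$ contribute zero, since $K$ has mean zero in each argument. The integrand in (A9) thus converges to the integrand in (5), and dominated convergence gives $n(1-\Lambda_{max})\to\kappa(p,r)$.

Every $r\in[0,1]$ arises from such a sequence. So the integrand in (5) is bounded by $C(1+t)^{-2}$ uniformly in $r$, which proves convergence and continuity. Uniformity in $m$ follows by passing to subsequences. ∎

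The proof of Theorem 3 uses one more lemma. For a law $\nu$ with finite mean and a function $\chi$ of polynomial growth, let $\Gamma_\nu\chi$ be the solution $U$ of polynomial growth of

$$(I-P_\nu)U=\chi-\rho_\nu\chi,\qquad\rho_\nu U=0 .$$

*Lemma 6.* If $R\ge1+4\sum_k|k|\nu(k)$ and $|\chi(y)|\le(R+|y|)^l$, then

$$|\rho_\nu\chi|\le CR^l,\qquad|\Gamma_\nu\chi(y)|\le C(R+|y|)^{l+2}.$$

Moreover, with $\Delta=P_{\nu'}-P_\nu$,

$$(\rho_{\nu'}-\rho_\nu)\chi=\rho_{\nu'}\Delta\Gamma_\nu\chi,\qquad(\Gamma_{\nu'}-\Gamma_\nu)\chi=\Gamma_{\nu'}\Delta\Gamma_\nu\chi-\rho_{\nu'}\Delta\Gamma_\nu^2\chi. \tag{A10}$$

**Proof of Lemma 6.** Put $d_k=\rho_\nu(k)P_\nu(k,k+1)$. Then $\rho_\nu(k)=d_{k-1}+d_k$ and

$$\frac{d_k}{d_{k-1}}=\frac{1-\theta f_\nu(k)}{1+\theta f_\nu(k)}.$$

The function $f_\nu$ is nondecreasing, and $\operatorname{sgn}(k)f_\nu(k)\ge1/2$ for $|k|\ge R$. So $(d_k)$ is unimodal and decays at a fixed geometric rate outside $[-R,R]$. This gives the first bound.

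The Poisson equation is solved by

$$d_k\{U(k+1)-U(k)\}=\sum_{i>k}\rho_\nu(i)\{\chi(i)-\rho_\nu\chi\}=-\sum_{i\le k}\rho_\nu(i)\{\chi(i)-\rho_\nu\chi\}. \tag{A11}$$

Using the sum on the side away from the mode gives $|U(k+1)-U(k)|\le C(R+|k|)^{l+1}$. Summing and centering gives the second bound.

The solution is unique, since nonconstant harmonic functions grow exponentially. Finally, apply $\rho_{\nu'}$ and $\Gamma_{\nu'}$ to the identity

$$(I-P_{\nu'})\Gamma_\nu\chi=\chi-\rho_\nu\chi-\Delta\Gamma_\nu\chi.$$

The first application gives the first formula in (A10). The second gives the other, after the first formula is used with $\Gamma_\nu\chi$ in place of $\chi$. ∎

**Proof of Theorem 3.** The matrix $Cov$ is invariant under permutations of the centers and vanishes on additive functions. Hence

$$Cov=(I-\mathbf 1\mathbf 1'/n)\otimes C_n,$$

where the $m\times m$ matrix $C_n$ annihilates the vector $(\sqrt{v_b})_b$. As $m$ is fixed, it suffices to prove that $\sigma^2(g)/Eg^2=1-\kappa(p)/n+o(1/n)$ for each

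$$g(a,b)=\{I(a=1)-I(a=2)\}\gamma_b,\qquad\sum_bv_b\gamma_b=0,\quad\sum_bv_b\gamma_b^2=1.$$

Put $\chi(\cdot)=\operatorname{sgn}(x_1-\cdot)-\operatorname{sgn}(x_2-\cdot)$ and $Q=\sum_bv_b\gamma_b\chi(y_b)$. Let $\tau$ be the meeting time of $x_1$ and $x_2$. Since $\beta=-\theta Q/n$ and $Eg^2=2/n$, Lemma 3 gives

$$\frac{\sigma^2(g)}{Eg^2}=1-\frac{2\theta}n\sum_bv_b\gamma_b\,E_{(1,b)}\Big[T_0\int_0^\tau Q(S_t)\,dt\Big]. \tag{A12}$$

The time $\tau$ is of order $n$. We therefore need to solve the Poisson equation for $Q$ up to an error $o(1/n)$.

*First approximation.* Let $V(x,y)=\sum_b\gamma_b\,\Gamma_\nu\chi(y_b)$. A prime will denote a value after one allocation. Split the increment of $V$ into $V(x,y')-V(x,y)$ and $V(x',y')-V(x,y')$.

The mean of the first part is $-\sum_bv_b\gamma_b\{\chi(y_b)-\rho_\nu\chi\}=-Q$. Thus $\mathcal LV=-Q+\mathcal E/n$, where

$$\mathcal E=\sum_{b,d}\gamma_bv_d\Big\{E\big[n(\Gamma_{\nu'}-\Gamma_\nu)\chi(y'_b)\big]+\sum_{a=1,2}E_a\big[\Gamma_{\nu'}(\chi'-\chi)(y'_b)\big]\Big\}. \tag{A13}$$

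In both expectations the new subject has level $d$ of the second factor. In the first, the center is uniformly random, so its imbalance $k$ has law $\nu$. In the second, the center is $a$.

We have $\nu'-\nu=(\delta_{k+T}-\delta_k)/n$. So $\Delta_0=n(P_{\nu'}-P_\nu)$ is a linear function of $\delta_{k+T}-\delta_k$ that does not involve $n$ or $\nu$.

Substitute (A10) into (A13), and then replace $\nu$ and $\nu'$ by $\pi$ while keeping $\Delta_0$. Call the result $\mathcal E_0(x_1,x_2,y)$. Here $|\chi|\le2$, $|f_\nu-f|\le\|\nu-\pi\|_1$ and $\max_b|y_b|\le CR$, with $R$ as in Appendix 1. Lemma 6 therefore shows that $\mathcal E_0$ has polynomial growth in $y$, uniformly in $(x_1,x_2)$, and that

$$|\mathcal E-\mathcal E_0|\le CR^C(\|\nu-\pi\|_1+1/n). \tag{A14}$$

*Cancellation.* Fix $x_1$ and $x_2$, and let the $y_b$ be independent with law $\pi$. Then $\mathcal E_0$ has mean zero, for three reasons.

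- For $b\ne d$, the first term in braces is linear in $\Delta_0$, which is independent of $y_b$. The mean of $\Delta_0$ is zero, because $k$ and $k+T$ both have law $\pi$ by (4).
- For $b\ne d$, the second term has mean zero, because $\pi\Gamma_\pi=0$.
- For $b=d$, the mean of the braces does not depend on $b$, and $\sum_bv_b\gamma_b=0$.

*Second approximation.* The chain with generator $\sum_bv_b(P_\pi-I)_b$ is irreducible. Outside a finite set, the drift of $\sum_by_b^{2l}$ is at most $-c(1+\max_b|y_b|)^{2l-1}$.

By the standard bound for solutions of Poisson's equation [15, Theorem 17.4.2], there is a function $V_2(x_1,x_2,y)$ such that

$$\sum_bv_b(P_\pi-I)_bV_2=-\mathcal E_0,$$

and $V_2$ has polynomial growth in $y$, uniformly in $(x_1,x_2)$. When $x_1=x_2$, antisymmetry gives $\mathcal E_0=0$, and we take $V_2=0$.

The variables $x_1$ and $x_2$ jump at rate $1/n$. Hence $|\mathcal LV_2+\mathcal E_0|$ obeys the bound in (A14). The function $\tilde V=V+V_2/n$ thus vanishes when $x_1=x_2$ and satisfies

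$$\mathcal L\tilde V=-Q+\tilde{\mathcal E}/n,\qquad|\tilde{\mathcal E}|\le CR^C(\|\nu-\pi\|_1+1/n).$$

By Lemmas 1 and 4 and (A4), $\sup_tE_{(1,b)}\tilde{\mathcal E}(S_t)^2\to0$. Similarly, $\tilde V(S_t)$ is bounded in $L^2$. Dynkin's formula, applied at $\min(\tau,t)$ with $t\to\infty$, yields

$$E_{(1,b)}\Big[T_0\int_0^\tau Q\,dt\Big]=E_{(1,b)}\{T_0\tilde V(S_0)\}+\frac1nE_{(1,b)}\Big[T_0\int_0^\tau\tilde{\mathcal E}\,dt\Big].$$

By the Cauchy–Schwarz inequality and Lemma 2, the last term is at most

$$o(1)\int_0^\infty P_{(1,b)}(\tau>nt)^{1/2}\,dt=o(1).$$

*The limit.* Put $u(x,\cdot)=\Gamma_\pi K(x,\cdot)$. It has $\pi$-mean zero in each argument, and $\Gamma_\pi\chi=u(x_1,\cdot)-u(x_2,\cdot)$. By Lemmas 1, 4 and 6, only the term with center 1 and level $b$ survives in the limit:

$$E_{(1,b)}\{T_0\tilde V(S_0)\}\to\gamma_b\,E\{T\,u(X+T,Y-T)\}.$$

The continuous-time $P_\pi$-chain is geometrically ergodic, so $u(x,y)=\int_0^\infty E\{K(x,Y_t)\mid Y_0=y\}\,dt$. By (5),

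$$\kappa(p)=2\theta\,E\{T\,u(X+T,Y-T)\}. \tag{A15}$$

Substitution in (A12) completes the proof. ∎

**Proof of Lemma 5.** We have $\sum_{i\le k}\pi(i)f(i)=-F_k(1-F_k)$. So (A11) gives

$$\theta\,u(x,y)=\sum_{k\in\mathbb Z}\alpha_k(x)\{I(y\le k)-F_k\},$$

where

$$\alpha_k(x)=\frac{1-f(x)}{1-F_k}-1\quad(x>k),\qquad\alpha_k(x)=\frac{1+f(x)}{F_k}-1\quad(x\le k).$$

By (A15), $\kappa(p)$ is twice the sum over all integers $k$ of

$$E\big[T\,\alpha_k(X+T)\{I(Y-T\le k)-F_k\}\big]. \tag{A16}$$

Since $|\alpha_k|\le1$ and $Y-T$ has law $\pi$, this term is at most $2F_k(1-F_k)$ in absolute value.

For $x>k$, separating the cases $T=1$ and $T=-1$ gives

$$E\big[T\,I(X+T=x)\{I(Y-T\le k)-F_k\}\big]=H(x,k).$$

Hence the fraction in $\alpha_k$ contributes $B_k$ to (A16) on the event $X+T>k$. By the symmetry $(X,Y,T)\mapsto(-X,-Y,-T)$, it contributes $B_{-k-1}$ on the complement. By (4), the constant $-1$ contributes $-c_k$.

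So (A16) equals $\kappa_k$, and $\kappa_{-k-1}=\kappa_k$. This proves (6). The formula for the ratio of successive tails is a rearrangement of $\pi(k+1)=c_k+c_{k+1}$. ∎
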